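# A Trust Region Method for Karush–Kuhn–Tucker Systems with Fast Convergence at Jointly Noncritical Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qi, Qi, and Sun proved that their trust region conjugate gradient (CG) method for Karush–Kuhn–Tucker (KKT) systems converges superlinearly if the primal-dual iterates accumulate at a strongly regular solution. Later methods only need the multiplier they approach to be noncritical, but Newton-type iterates are often attracted to critical multipliers. We give a trust region CG method whose rate requires no assumption on the multiplier estimates. Its accumulation points are stationary for the bound-constrained Fischer–Burmeister reformulation. If the primal iterates accumulate at a *jointly noncritical* solution, then the whole sequence converges, and both the primal and the primal-dual rates are Q-superlinear. They are Q-quadratic if the derivatives used are locally Lipschitz. Joint noncriticality holds whenever some multiplier is noncritical, and it can hold when all multipliers are critical. We also prove a converse. If the condition fails, then for every deterministic method using the same derivatives there is a problem having a solution of the same combinatorial type, with arbitrarily close derivatives, that the method approaches no faster than linearly per evaluation.

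**Key words.** KKT system, variational inequality, critical multiplier, trust region method, truncated conjugate gradient method, deflation, superlinear convergence

**AMS subject classifications.** 65H10, 90C30, 90C33

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be of class $C^1$, and let $h:\mathbb R^n\to\mathbb R^p$ and $g:\mathbb R^n\to\mathbb R^m$ be of class $C^2$. This paper is concerned with the KKT system

$$L(x,y,z):=F(x)+\nabla h(x)y-\nabla g(x)z=0,\quad h(x)=0,\quad g(x)\ge0,\quad z\ge0,\quad z^Tg(x)=0. \tag{1}$$

Put $w=(x,y,z)$ and let $\varphi(a,b)=a+b-\sqrt{a^2+b^2}$ be the Fischer–Burmeister function. The solutions of (1) are the zeros of

$$\Phi(w):=\big(L(w),\ h(x),\ \varphi(g_1(x),z_1),\dots,\varphi(g_m(x),z_m)\big).$$

Following [7], one may look for them by solving

$$\min\ \Psi(w):=\tfrac12\|\Phi(w)\|^2\quad\text{s.t.}\quad z\ge0. \tag{2}$$

Qi, Qi, and Sun [22] designed a trust region method for (2) whose steps come from the truncated CG method. Its accumulation points are stationary [22, Thm. 6.5]. If one of them is a strongly regular solution, then the iterates converge Q-superlinearly, and Q-quadratically when $F'$, $h''$, $g''$ are locally Lipschitz [22, Thm. 7.5].

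Strong regularity forces the multiplier to be unique, and it has since been relaxed considerably. Stabilized Newton methods need only a second-order condition at the multiplier that they approach [8]. The LP-Newton and constrained Levenberg–Marquardt methods need a piecewise error bound, which holds if that multiplier is noncritical [5, 9]. Wu, Wang, and Hu [25] recently obtained Q-quadratic convergence of both the primal and the primal-dual sequence for a corrected stabilized SQP method. They assume second-order sufficiency at the reference multiplier, or noncriticality if there are no inequalities. Hölderian error bounds of order above $1/2$ are treated in [18].

When applied to (1), all these results assume something about the multiplier near which the iterates happen to be. This is a real restriction, because critical multipliers attract Newton-type iterates from large sets of starting points, and the convergence is then typically linear [10, 16, 17]. Two results for optimization problems depend less on a particular multiplier, and both assume the Mangasarian–Fromovitz constraint qualification (MFCQ). Wright [24] adjusts the multiplier estimate under second-order sufficiency for all multipliers. Anitescu [1] obtains superlinear primal convergence under quadratic growth by solving quadratically constrained subproblems that may be nonconvex.

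A better choice of the multiplier is not always a remedy.

**Example 1.1.** Let $n=3$, $m=0$, $F(x)=\|x\|^2x$, and $h(x)=(x_1x_2,\ x_1x_3)$. Since $x^TL=x^TF+2y^Th$, the solutions of (1) are the points $(0,y)$ with $y\in\mathbb R^2$. Given $y$, take a unit vector $u=(0,u_2,u_3)$ with $y_1u_2+y_2u_3=0$. Then $\Phi(tu,y)=(F(tu),0)=O(t^3)$, so every multiplier is critical. If $F$ is replaced by $e^{-1/\|x\|^2}x$, then no Hölderian error bound of any order holds at any solution.

For the original $F$, a point $w=(x,0)$ with $x_1=0$ satisfies $\Phi(w)=\|x\|^2w$ and $\Phi'(w)w=3\|x\|^2w$, and $\Phi'(w)$ is symmetric. From such a point the unpreconditioned method of [22] takes steps $-\alpha w$ with $0\le\alpha\le1/3$. Hence $\|x^{k+1}\|\ge\frac23\|x^k\|$ for all $k$.

In this example the bad direction $u$ depends on $y$, and no direction is bad for all multipliers at once. Our condition, *joint noncriticality*, builds on this observation. We prove the following.

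1. The new method retains the feasibility and global convergence properties of [22] (Theorem 6.2).
2. It has the rates of [22], for $\{w^k\}$ and also for $\{x^k\}$, as soon as $\{x^k\}$ accumulates at a jointly noncritical solution (Theorem 7.2). No constraint qualification, strict complementarity, or boundedness of the multiplier estimates is assumed. This covers Example 1.1, every solution with at least one noncritical multiplier, and the setting of [1].
3. Among conditions on the derivatives at a solution that are stable under perturbations preserving its active sets and ranks, joint noncriticality is the weakest that allows a deterministic method to approach that solution superlinearly (Theorem 8.1).

For locally Lipschitz derivatives, Theorem 7.2 also covers nonisolated primal solutions under an error bound. We do not claim that this error bound follows from the piecewise error bound of [9].

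The method replaces the equation $L=0$ by rank conditions, which express it for all multipliers at once. Adding rank conditions to a singular system is the idea of deflation [19, 21]. The closest work on KKT systems that we know is that of Izmailov and Solodov [14]. They identify the rank of degenerate constraints and derive a regular primal-dual system near a multiplier satisfying second-order sufficiency. We also borrow active-set identification by thresholds [6], the set of strongly active constraints [24], the exponential penalty [4], variable projection [11], the regularization of [26], and the watchdog principle [3]. The price is that the constraint Hessians are used individually, not only through the Jacobian of $L$.

Section 2 introduces joint noncriticality. Sections 3 and 4 construct the local subproblem and its CG solver, and section 5 states the algorithm. Sections 6 and 7 contain the global and the local analysis. Section 8 proves the converse, and section 9 concludes.

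## 2. Mathematical background

### 2.1. Notation

Put $c=(h,-g)$ and $\lambda=(y,z)$, so that $L(x,\lambda)=F(x)+\nabla c(x)\lambda$. The components of $c$ coming from $h$ are indexed by $\mathcal E$ and the others by $\mathcal J$. For an index set $T$, the matrix $\nabla c_T(x)$ has the columns $\nabla c_i(x)$, $i\in T$, and

$$P_T(x):=I-\nabla c_T(x)\nabla c_T(x)^\dagger$$

projects onto the orthogonal complement of its range, with $P_\emptyset=I$. We write $L_x'$ for the Jacobian of $L$ in $x$, and $\Pi_X$ for the projection onto a closed convex set $X$. The $j$th largest singular value of $M$ is $\sigma_j(M)$, taken as zero if $j$ exceeds a dimension of $M$. Vector norms are Euclidean.

The data are called *Lipschitzian* if $F'$ and all $\nabla^2c_i$ are locally Lipschitz. An eventually constant sequence counts as Q-quadratically convergent. We recall that $\Psi$ is $C^1$ and that $\nabla\Psi(w)=H^T\Phi(w)$ for every $H$ in Clarke's generalized Jacobian $\partial\Phi(w)$ [22, sect. 2.2].

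### 2.2. Joint noncriticality

We call $x^*$ a *primal solution* if the polyhedron $\Lambda=\{\lambda:(x^*,\lambda)\text{ solves (1)}\}$ is nonempty. For such a point let

$$A=\{i:c_i(x^*)=0\},\qquad S=\mathcal E\cup\{i\in\mathcal J:\lambda_i>0\text{ for some }\lambda\in\Lambda\},$$

and let $r_A$ and $r_S$ be the ranks of $\nabla c_A(x^*)$ and $\nabla c_S(x^*)$. The *type* of $x^*$ is $(A,S,r_A,r_S)$. Every multiplier vanishes outside $S\subseteq A$. By averaging, we can fix $\lambda^\circ\in\Lambda$ with $\lambda_i^\circ>0$ for all $i\in S\cap\mathcal J$.

**Definition 2.1.** Let $N(x^*)$ be the subspace of all $u\in\mathbb R^n$ such that

$$\nabla c_A(x^*)^Tu=0, \tag{3}$$

$$L_x'(x^*,\lambda)u\in\operatorname{range}\nabla c_S(x^*)\quad\text{for all }\lambda\in\Lambda, \tag{4}$$

$$\sum_{i\in A}\eta_i\nabla^2c_i(x^*)u\in\operatorname{range}\nabla c_A(x^*)\quad\text{for all }\eta\in\ker\nabla c_A(x^*). \tag{5}$$

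The primal solution $x^*$ is *jointly noncritical* if $N(x^*)=\{0\}$.

For comparison, a single multiplier $\bar\lambda\in\Lambda$ is noncritical if and only if

$$\|x-x^*\|+\operatorname{dist}(\lambda,\Lambda)\le C\|\Phi(x,\lambda)\|\quad\text{for all }(x,\lambda)\text{ near }(x^*,\bar\lambda), \tag{6}$$

for some $C$ [13, 15]. These references use $\min\{a,b\}$ in place of $\varphi(a,b)$, which gives an equivalent residual. Strong regularity implies (6) [22, Prop. 2.3].

**Proposition 2.2.** *A primal solution $x^*$ is jointly noncritical under each of the following conditions.*

(a) *Some $\bar\lambda\in\Lambda$ is noncritical.*

(b) *For each $u\ne0$ satisfying (3), there is $\lambda\in\Lambda$ with $u^TL_x'(x^*,\lambda)u\ne0$.*

(c) *The map $h$ is affine, each $g_i$ is concave, some $x^s$ satisfies $h(x^s)=0$ and $g(x^s)>0$, and*

$$\|x-x^*\|\le C\|x-\Pi_X(x-F(x))\|$$

*for all $x$ near $x^*$ in the feasible set $X=\{x:h(x)=0,\ g(x)\ge0\}$.*

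*Proof.* Let $u\in N(x^*)$. By (3) and (4), $u^TL_x'(x^*,\lambda)u=0$ for all $\lambda\in\Lambda$. This settles (b).

Next, let $\bar\lambda\in\Lambda$ be arbitrary. By (4), there is $\eta$, vanishing outside $S$, with $L_x'(x^*,\bar\lambda)u+\nabla c(x^*)\eta=0$. Adding a large multiple of $\lambda^\circ-\bar\lambda$ to $\eta$ preserves both properties and makes $\eta_i>0$ for all $i\in S\cap\mathcal J$ with $\bar\lambda_i=0$. Then $\lambda_t:=\bar\lambda+t\eta$ has a nonnegative $\mathcal J$-part for small $t>0$, and

$$L(x_t,\lambda_t)=o(t),\quad c_A(x_t)=o(t)\qquad\text{whenever }x_t=x^*+tu+o(t). \tag{7}$$

(a) We have $|\varphi(a,b)|\le2|a|$ for $b\ge0$, and $\varphi(a,0)=0$ for $a\ge0$. Hence (7) gives $\Phi(x^*+tu,\lambda_t)=o(t)$, and (6) yields $u=0$.

(c) Put $b_i=\frac12u^T\nabla^2c_i(x^*)u$, so that $b_{\mathcal E}=0$. By convexity, every $\lambda\in\Lambda$ satisfies $\sum_{i\in\mathcal J}\lambda_i|c_i(x^s)|\le F(x^*)^T(x^s-x^*)$. Thus $b^T\lambda$ is bounded on $\Lambda$, and we take $\bar\lambda$ to be a maximizer. Linear programming duality gives $v$ with

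$$b_i+\nabla c_i(x^*)^Tv\le0\qquad(i\in A),$$

where equality holds if $i\in\mathcal E$ or $\bar\lambda_i>0$. The point $x^*+tu+t^2v$ satisfies $h=0$ and violates the inequalities by $o(t^2)$. A convex combination with $x^s$, with weight $o(t^2)$ on $x^s$, therefore gives $x_t=x^*+tu+t^2v+o(t^2)\in X$.

We have $\bar\lambda^Tc(x_t)=o(t^2)$ and $c_A(x_t)=O(t^2)$, so $\lambda_t^Tc(x_t)=o(t^2)$. Let $\bar x_t=\Pi_X(x_t-F(x_t))$. The projection inequality and the convexity of $\lambda_t^Tc$ give

$$\|x_t-\bar x_t\|^2\le F(x_t)^T(x_t-\bar x_t)\le\|L(x_t,\lambda_t)\|\,\|x_t-\bar x_t\|+\lambda_t^T\big(c(\bar x_t)-c(x_t)\big).$$

Since $\lambda_t^Tc(\bar x_t)\le0$, it follows from (7) that $\|x_t-\bar x_t\|=o(t)$. The assumed bound yields $u=0$. ∎

Condition (b) holds at a local minimizer satisfying MFCQ and quadratic growth. Indeed, every nonzero critical direction then has positive curvature for some multiplier [2], and each $u$ satisfying (3) is a critical direction.

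In Example 1.1, (4) says $\nabla^2h_1u=\nabla^2h_2u=0$, so $N(0)=\{0\}$ for both choices of $F$. The role of (5) is seen in the convex program $\min x_1^2$ s.t. $x_1\ge x_2^2$, $x_1\ge0$. Its only multiplier is zero and is critical. The vector $u=(0,1)$ satisfies (3) and (4) but not (5), and again $N(0)=\{0\}$.

To treat nonisolated primal solutions, we use the residual

$$R(x):=\|c_A(x)\|+\sigma_{r_S+1}\big([F(x),\nabla c_S(x)]\big)+\sigma_{r_A+1}\big(\nabla c_A(x)\big).$$

The *rank error bound* holds at $x^*$ if, for some $C$,

$$\operatorname{dist}(x,R^{-1}(0))\le C\,R(x)\quad\text{for all }x\text{ near }x^*. \tag{8}$$

## 3. Subproblem

For index sets $B\subseteq S\subseteq A$ and $B\subseteq D\subseteq A$, define

$$G(x):=\big(c_A(x),\ \ P_B(x)[F(x),\nabla c_S(x)],\ \ P_D(x)\nabla c_A(x)\big), \tag{9}$$

with all entries stacked into one vector. Near any point where $\nabla c_D$ has full column rank, $G$ is $C^1$, and $G'$ is Lipschitz if the data are Lipschitzian. For a column $a(x)$ and $T\in\{B,D\}$, with $\beta=\nabla c_T^\dagger a$, one has [11]

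$$(P_Ta)'u=P_T\Big(a'u-\sum_{j\in T}\beta_j\nabla^2c_ju\Big)-(\nabla c_T^\dagger)^T\big(u^T\nabla^2c_jP_Ta\big)_{j\in T}.$$

Thus $G'$ involves only $F$, $F'$, and the first two derivatives of $c$.

**Lemma 3.1.** *Let $x^*$ be a primal solution with the sets $A$ and $S$. Suppose that the gradients indexed by $B$ and $D$ are bases of the ranges of $\nabla c_S(x^*)$ and $\nabla c_A(x^*)$, respectively. Then $G(x^*)=0$ and $\ker G'(x^*)=N(x^*)$. Near $x^*$, each of $\|G(x)\|$ and $R(x)$ is bounded by a constant times the other.*

*Proof.* Let $(M,T)$ be either $([F,\nabla c_S],B)$ or $(\nabla c_A,D)$. The columns $M_T$ span the range of $M$ at $x^*$, so $G(x^*)=0$.

If $\eta$ is supported on $T$, then $P_TM\eta$ vanishes identically. If $\eta\in\ker M(x^*)$, then $(P_TM\eta)'(x^*)u=P_T(x^*)(M\eta)'(x^*)u$. Vectors of these two kinds span the whole space. Hence the derivative of $P_TM$ at $x^*$ along $u$ vanishes if and only if

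$$(M\eta)'(x^*)u\in\operatorname{range}M(x^*)\quad\text{for all }\eta\in\ker M(x^*). \tag{10}$$

For $M=\nabla c_A$, this is (5). For $M=[F,\nabla c_S]$, every kernel vector near $(1,\lambda_S^\circ)$ is a positive multiple of $(1,\lambda_S)$ for some $\lambda\in\Lambda$. The latter vectors therefore span the kernel, and (10) is (4). This proves $\ker G'(x^*)=N(x^*)$.

Put $\sigma=\sigma_{|T|+1}(M(x))$. Since $(I-P_T)M$ has rank at most $|T|$, we have $\sigma\le\|P_TM\|$. Conversely, take $\tilde M$ of rank at most $|T|$ with $\|M-\tilde M\|=\sigma$. For $x$ near $x^*$, the columns $\tilde M_T$ are uniformly linearly independent. So $\tilde M=\tilde M_TY$ with $Y$ bounded, and

$$P_TM=P_T(M-\tilde M)+P_T(\tilde M_T-M_T)Y=O(\sigma).\qquad∎$$

Consequently, (8) follows from joint noncriticality. It also holds whenever $F$ and $c$ are affine, because $G$ is then affine.

The index sets in (9) are unknown. Given only a point $x$ and a tolerance $\tau\in(0,1)$, we estimate them in three steps.

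**(I.1)** Put $\hat A=\mathcal E\cup\{i\in\mathcal J:c_i(x)\ge-\tau\}$.

**(I.2)** Find $\zeta\in\mathbb R^n$ with $\|\nabla f(\zeta)\|\le\tau^2$, where

$$f(\zeta)=F(x)^T\zeta+\frac12\sum_{i\in\mathcal E}\big(\nabla c_i(x)^T\zeta\big)^2+\sum_{i\in\hat A\cap\mathcal J}e^{\nabla c_i(x)^T\zeta}+\frac{\tau^4}2\|\zeta\|^2.$$

Put $\hat\lambda_i=\nabla c_i(x)^T\zeta$ for $i\in\mathcal E$, $\hat\lambda_i=e^{\nabla c_i(x)^T\zeta}$ for $i\in\hat A\cap\mathcal J$, and $\hat\lambda_i=0$ otherwise. Let $\hat S=\mathcal E\cup\{i\in\mathcal J:\hat\lambda_i>\tau\}$.

**(I.3)** Scan $\hat S$ and then $\hat A\setminus\hat S$, each in increasing order. Keep $i$ if the distance from $\nabla c_i(x)$ to the span of the gradients already kept exceeds $\tau$. Let $D$ be the set of kept indices, and let $B=D\cap\hat S$.

The function $f$ is smooth and strongly convex. Hence (I.2) takes finitely many steps of, for example, a trust region CG method, and it needs no new evaluation of the data.

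**Lemma 3.2.** *Let $x^*$ be any primal solution. There are $C,a>0$ such that the following hold for all sufficiently small $\tau$ and all $x$ with $\|x-x^*\|\le\tau^2$.*

(i) *$\|\hat\lambda\|\le C$, $\operatorname{dist}(\hat\lambda,\Lambda)\le C\tau^2$, and $\hat\lambda_i\ge a$ for $i\in S\cap\mathcal J$.*

(ii) *$\hat A=A$ and $\hat S=S$. The sets $B,D$ do not depend on $x$ or $\tau$, and they satisfy the hypothesis of Lemma 3.1.*

*Proof.* Since $c(x)=c(x^*)+O(\tau^2)$, we have $\hat A=A$. Note that $\nabla f(\zeta)=L(x,\hat\lambda)+\tau^4\zeta$ and $L(x,\lambda^\circ)=O(\tau^2)$. With $\beta=\tau^2\|\zeta\|$, we obtain

$$\sum_{i\in\mathcal E}(\hat\lambda_i-\lambda_i^\circ)\hat\lambda_i+\sum_{i\in A\cap\mathcal J}(\hat\lambda_i-\lambda_i^\circ)\log\hat\lambda_i=\zeta^T\big(L(x,\hat\lambda)-L(x,\lambda^\circ)\big)\le C_1\beta-\beta^2$$

for a constant $C_1$. Each summand on the left is bounded below by a constant, and so is $\beta^2-C_1\beta$. Each of these quantities is therefore bounded above as well. It follows that $\hat\lambda$ and $\beta$ are bounded. For $i\in S\cap\mathcal J$, the summand tends to $+\infty$ as $\hat\lambda_i\downarrow0$, which gives $\hat\lambda_i\ge a$.

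Now $\|L(x,\hat\lambda)\|\le(1+\beta)\tau^2$, so $L(x^*,\hat\lambda)=O(\tau^2)$. The vector $\hat\lambda$ vanishes outside $A$ and has $\hat\lambda_{\mathcal J}\ge0$. Hoffman's error bound [12] for the linear system defining $\Lambda$ completes (i). In particular $\hat\lambda_i=O(\tau^2)$ for $i\notin S$, so $\hat S=S$.

Finally, run the scan (I.3) at $x^*$ with threshold zero. It produces bases as in Lemma 3.1. Each distance met in this scan is a Lipschitz function of $x$ near $x^*$, since the gradients kept are independent. At $x$, that distance is either $O(\tau^2)$ or bounded away from zero. By induction along the scan, (I.3) makes the same decisions. ∎

## 4. Truncated CG method

Let $G$ be defined by (9) with the sets $\hat A,\hat S,B,D$. To a point $\xi$ we attach the multiplier $\lambda(\xi)$ that is zero outside $\hat S$, equals $\hat\lambda$ on $\hat S\setminus B$, and has

$$\lambda_B(\xi)=-\nabla c_B(\xi)^\dagger\big(F(\xi)+\nabla c_{\hat S\setminus B}(\xi)\hat\lambda_{\hat S\setminus B}\big).$$

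Then

$$L(\xi,\lambda(\xi))=P_B(\xi)\big(F(\xi)+\nabla c_{\hat S\setminus B}(\xi)\hat\lambda_{\hat S\setminus B}\big), \tag{11}$$

which vanishes wherever $G$ does.

**Algorithm 4.1** (local procedure with input $x,\tau$).

(S.0) Carry out (I.1)–(I.3). Set $\xi^0=x$ and $j=0$.

(S.1) Report failure unless

$$\lambda_{\mathcal J}(\xi^j)\ge0,\qquad c_i(\xi^j)\le0\ \ (i\notin\hat A),\qquad\sigma_{|D|}(\nabla c_D(\xi^j))\ge\tau.$$

The last test is omitted if $D=\emptyset$.

(S.2) Put $\delta_j=\|G(\xi^j)\|$ and $J=G'(\xi^j)$. If $\delta_j=0$, let $d^j=0$. Otherwise apply CG, started at zero, to

$$(J^TJ+\delta_j^2I)d=-J^TG(\xi^j). \tag{12}$$

Report failure if a CG iterate leaves the trust region $\|d\|\le\delta_j/\tau$. Let $d^j$ be the first CG iterate whose residual in (12) has norm at most $\delta_j^3$.

(S.3) Put $\xi^{j+1}=\xi^j+d^j$. Report failure if $\|G(\xi^{j+1})\|>\delta_j/2$. Otherwise increase $j$ by one and go to (S.1).

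*Remarks.* Each pass evaluates the data at one new point and takes at most $n$ CG steps. The norms of the CG iterates increase [23, Thm. 2.1], so (S.2) cannot fail if the exact solution of (12) lies in the trust region. By (11), a point that passes (S.1) satisfies $\|\Phi(\xi^j,\lambda(\xi^j))\|\le(2+\|\hat\lambda\|)\delta_j$. Hence a long run produces an accurate approximate solution even if it fails later.

**Lemma 4.2.** *Let $G$ be $C^1$ on a closed ball $V$, and let $\omega$ be the modulus of continuity of $G'$ on $V$. Suppose that $d^j$ meets the residual test in (S.2), and that $V$ contains $\xi^j$, $\xi^j+d^j$, and a zero $\bar x$ of $G$. If $\|d^j\|\le K\delta_j$ and $\|\bar x-\xi^j\|\le K\delta_j$ for some $K\ge1$, then*

$$\|G(\xi^j+d^j)\|\le2K\delta_j\big(\omega(K\delta_j)+\delta_j\big).$$

*Proof.* Drop the index $j$. Put $e=G(\xi)+Jd$ and $\bar e=G(\xi)+J(\bar x-\xi)$. Both $\|\bar e\|$ and $\|G(\xi+d)-e\|$ are at most $K\delta\,\omega(K\delta)$. The residual test gives $\|J^Te\|\le\delta^3+\delta^2\|d\|\le2K\delta^3$. Therefore

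$$\|e\|^2=e^T\bar e+(J^Te)^T(d-\bar x+\xi)\le\|e\|\,\|\bar e\|+4K^2\delta^4.$$

Hence $\|e\|\le\|\bar e\|+2K\delta^2$, and the claim follows. ∎

The next result needs no regularity, and it does not require the index sets to have been estimated correctly.

**Proposition 4.3.** *If a run of Algorithm 4.1 never fails, then $(\xi^j,\lambda(\xi^j))$ converges to a solution of (1). Both this sequence and $\{\xi^j\}$ converge Q-superlinearly, and Q-quadratically if the data are Lipschitzian.*

*Proof.* We have $\|d^j\|\le\delta_j/\tau$ and $\delta_{j+1}\le\delta_j/2$. Thus $\xi^j$ converges to some $\bar x$, and $\|\xi^j-\bar x\|\le2\delta_j/\tau$. By (S.1), $\nabla c_D(\bar x)$ has full column rank. Hence $G$ and $\lambda(\cdot)$ are $C^1$ on a ball around $\bar x$, and $G(\bar x)=0$. Together with (11) and the sign tests in (S.1), this shows that $(\bar x,\lambda(\bar x))$ solves (1).

Since $G$ and $\lambda(\cdot)$ are Lipschitz near $\bar x$, the three quantities

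$$\delta_j,\qquad\|\xi^j-\bar x\|,\qquad\|(\xi^j,\lambda(\xi^j))-(\bar x,\lambda(\bar x))\|$$

are within constant factors of one another for large $j$. Lemma 4.2 with $K=2/\tau$ gives $\delta_{j+1}=o(\delta_j)$. For Lipschitzian data it gives $\delta_{j+1}=O(\delta_j^2)$. ∎

## 5. Algorithm

Let $\Omega=\{w:z\ge0\}$. At $w^k\in\Omega$, choose $H_k\in\partial\Phi(w^k)$ and put

$$b^k=\nabla\Psi(w^k),\qquad v^k=w^k-\Pi_\Omega(w^k-b^k),\qquad\mu_k=\|\Phi(w^k)\|,$$

$$M_k=H_k^TH_k+\mu_kI,\qquad m_k(d)=(b^k)^Td+\tfrac12d^TM_kd.$$

The point $w^k$ is stationary for (2) exactly when $v^k=0$. Otherwise $\mu_k>0$, and the Cauchy step for the radius $\Delta_k$ is $-t_kv^k$, where

$$t_k=\min\Big\{1,\ \frac{\Delta_k}{\|v^k\|},\ \frac{\|v^k\|^2}{(v^k)^TM_kv^k}\Big\}.$$

A suitable tolerance for Algorithm 4.1 is not known in advance, so we let each tolerance recur periodically. For $k\ge1$, let $2^{\nu(k)}$ be the largest power of two dividing $k$, and put

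$$\tau_k=2^{-2^{\nu(k)}}.$$

**Algorithm 5.1** (trust region algorithm).

(S.0) Choose $w^1\in\Omega$, $\rho\in(0,1)$, and $\Delta_1\ge\Delta_{\min}>0$. Set $k=1$.

(S.1) Run Algorithm 4.1 with input $(x^k,\tau_k)$. If it fails, discard its iterates and continue with (S.2).

(S.2) If $v^k=0$, set $w^{k+1}=w^k$ and $\Delta_{k+1}=\Delta_k$, and go to (S.5).

(S.3) Find $s^k$ with $w^k+s^k\in\Omega$, $\|s^k\|\le\Delta_k$, and $m_k(s^k)\le m_k(-t_kv^k)$.

(S.4) Put $\mathrm{Pred}_k=-(b^k)^Ts^k-\frac12\|H_ks^k\|^2$. If $\Psi(w^k)-\Psi(w^k+s^k)\ge\rho\,\mathrm{Pred}_k$, call the iteration successful, and set $w^{k+1}=w^k+s^k$ and $\Delta_{k+1}=\max\{\Delta_{\min},2\Delta_k\}$. Otherwise set $w^{k+1}=w^k$ and $\Delta_{k+1}=\Delta_k/2$.

(S.5) Increase $k$ by one and go to (S.1).

If the run started at iteration $k$ never fails, then its iterates are the remaining iterates of the method: $w^{k+1+j}:=(\xi^j,\lambda(\xi^j))$ for $j\ge0$. In either case an infinite sequence $\{w^k\}\subset\Omega$ is generated. In practice one stops as soon as any computed point of $\Omega$ has a small residual $\|\Phi\|$.

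In (S.3), one may take a truncated CG step for $m_k$, project the resulting point onto $\Omega$, and keep the better of this step and the Cauchy step. The projection inequality gives $(b^k)^Tv^k\ge\|v^k\|^2$, so $m_k(-t_kv^k)\le-\frac12t_k\|v^k\|^2$. Hence

$$\mathrm{Pred}_k\ge\tfrac12t_k\|v^k\|^2+\tfrac12\mu_k\|s^k\|^2. \tag{13}$$

## 6. Global convergence

**Lemma 6.1.** *If every run of Algorithm 4.1 fails, then $\sum_k\|w^{k+1}-w^k\|^2<\infty$.*

*Proof.* Only successful iterations move the iterate. At such an iteration, (13) gives

$$\mu_k-\mu_{k+1}=\frac{2(\Psi(w^k)-\Psi(w^{k+1}))}{\mu_k+\mu_{k+1}}\ge\frac{\rho\,\mathrm{Pred}_k}{\mu_k}\ge\frac\rho2\|s^k\|^2.$$

Summing over $k$ proves the claim. ∎

**Theorem 6.2.** *The iterates of Algorithm 5.1 satisfy $z^k\ge0$, and every accumulation point of $\{w^k\}$ is a stationary point of (2).*

*Proof.* Feasibility holds by construction. If some run never fails, Proposition 4.3 applies. So suppose that all runs fail, and that $\bar w$ is a nonstationary accumulation point.

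For $w^k$ in a small neighborhood $W$ of $\bar w$, the norm $\|v^k\|$ is bounded away from zero and $M_k$ is bounded. By (13), $\mathrm{Pred}_k\ge a\min\{1,\Delta_k\}$ for some $a>0$. Since $\Psi$ is $C^1$,

$$\Psi(w^k)-\Psi(w^k+s^k)\ge\mathrm{Pred}_k-o(\Delta_k)\quad\text{as }\Delta_k\to0,$$

uniformly for $w^k\in W$. Hence there is $\bar\Delta>0$ such that iteration $k$ is successful whenever $w^k\in W$ and $\Delta_k\le\bar\Delta$.

Unsuccessful iterations keep the point and halve the radius. So every visit to $W$ leads to a successful iteration at the same point, and $\Delta_k\ge\min\{\Delta_{\min},\bar\Delta/2\}$ whenever $w^k\in W$. The nonincreasing sequence $\{\Psi(w^k)\}$ thus drops by a fixed amount infinitely often, which contradicts $\Psi\ge0$. ∎

## 7. Local convergence

**Lemma 7.1.** *Let $x^*$ be a primal solution. Assume that*

(i) *$x^*$ is jointly noncritical, or*

(ii) *the data are Lipschitzian and (8) holds.*

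*Then, for all sufficiently small $\tau$ and all $x$ with $\|x-x^*\|\le\tau^2$, Algorithm 4.1 with input $(x,\tau)$ never fails. In case (i), $\xi^j\to x^*$.*

*Proof.* By Lemma 3.2, all these runs use one and the same map $G$, to which Lemma 3.1 applies. Choose a closed ball $V$ around $x^*$ on which $\nabla c_D$ has full column rank and $c_i<0$ for $i\notin A$. Let $\ell$ be a Lipschitz constant of $G$ on $V$.

For $\xi$ near $x^*$ with $\delta=\|G(\xi)\|>0$, let $\bar x$ be a nearest zero of $G$ in $V$, and let $d^*$ be the exact solution of (12) at $\xi$. We claim that, for some $K\ge1$,

$$\|\bar x-\xi\|\le K\delta,\qquad\|d^*\|\le K\delta. \tag{14}$$

In case (i), $G'(x^*)$ is injective. Then $\|\xi-x^*\|=O(\delta)$ and $\|d^*\|\le\delta/\sigma_n(G'(\xi))$, which gives (14).

In case (ii), the first bound follows from (8) and Lemma 3.1. The vector $d^*$ minimizes $\|G(\xi)+G'(\xi)d\|^2+\delta^2\|d\|^2$. Comparison with $d=\bar x-\xi$ gives

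$$\delta^2\|d^*\|^2\le O(\|\bar x-\xi\|^4)+\delta^2\|\bar x-\xi\|^2=O(\delta^4),$$

which is the second bound.

Every CG iterate has norm at most $\|d^*\|$. By (14) and Lemma 4.2, there is therefore a smaller ball $V'$ around $x^*$, independent of $\tau$, with the following property. If $\xi^j\in V'$ and $\tau\le1/K$, then (S.2) and (S.3) of Algorithm 4.1 do not fail, and $\|d^j\|\le K\delta_j$. For small $\tau$, induction now gives

$$\delta_j\le2^{-j}\ell\tau^2,\qquad\|\xi^j-x^*\|\le(1+2K\ell)\tau^2 \tag{15}$$

for as long as the tests in (S.1) are passed.

It remains to check those tests at points satisfying (15). The tests on $c_i$ and $\nabla c_D$ hold for small $\tau$ by the choice of $V$. Let $\tilde\lambda$ equal $\hat\lambda$ on $S$ and zero elsewhere. Lemma 3.2(i) and (15) give $L(\xi^j,\tilde\lambda)=O(\tau^2)$, uniformly in $j$. Hence

$$\lambda_B(\xi^j)=\hat\lambda_B-\nabla c_B(\xi^j)^\dagger L(\xi^j,\tilde\lambda)=\hat\lambda_B+O(\tau^2).$$

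Since $\hat\lambda_i\ge a$ on $S\cap\mathcal J$, we obtain $\lambda_{\mathcal J}(\xi^j)\ge0$. So the run never fails.

In case (i), $x^*$ is an isolated zero of $G$, and (15) gives $\xi^j\to x^*$. ∎

The main result follows.

**Theorem 7.2.** *Let $\{w^k\}=\{(x^k,y^k,z^k)\}$ be generated by Algorithm 5.1. Suppose that $\{x^k\}$ has an accumulation point $x^*$ that is a jointly noncritical primal solution. Then:*

(a) *The whole sequence $\{w^k\}$ converges to a solution $(x^*,y^*,z^*)$ of (1).*

(b) *Both $\{w^k\}$ and $\{x^k\}$ converge Q-superlinearly.*

(c) *If the data are Lipschitzian, both converge Q-quadratically.*

*For Lipschitzian data, these conclusions also hold when joint noncriticality is replaced by the rank error bound (8). In all cases, every iteration from some index on is a single pass of Algorithm 4.1.*

*Proof.* Suppose that every run of Algorithm 4.1 fails. Fix $\nu$ so large that Lemma 7.1 applies with $\tau=2^{-2^\nu}$. By Lemma 6.1, $\|x^{k+1}-x^k\|\to0$. Since $x^*$ is an accumulation point, there are $2^{\nu+1}$ consecutive indices $k$ with $\|x^k-x^*\|\le\tau^2$. One of them has $\nu(k)=\nu$. By Lemma 7.1, the run started there never fails, a contradiction.

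Hence some run never fails, and Proposition 4.3 gives the convergence and the rates. The primal limit is $x^*$, because $x^*$ is an accumulation point. ∎

By Proposition 2.2(a), the hypothesis of [22, Thm. 7.5] implies that of Theorem 7.2. The limit multiplier in Theorem 7.2 may be critical, as it must be in Example 1.1.

## 8. Sharpness of the assumption

By the *jet* of the data at $x$ we mean the values of $F$, $F'$, $c$, $\nabla c$, and all $\nabla^2c_i$ at $x$. A *deterministic method* generates points $\xi^1,\xi^2,\dots$, each determined by the jets at the preceding points.

The matrix $G'(x^*)$ depends continuously on the jet. By Lemma 3.1, joint noncriticality therefore survives small changes of the jet that preserve the type. We now show that no weaker condition with this stability is sufficient.

**Theorem 8.1.** *Let $x^*$ be a primal solution with $N(x^*)\ne\{0\}$. For every $\varepsilon>0$ and every deterministic method, there are Lipschitzian data $(\hat F,\hat c)$, a ball $V$ around $x^*$, a point $\hat x\in V$, and $\ell>0$ such that:*

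(i) *$\hat x$ is a primal solution for $(\hat F,\hat c)$ of the same type as $x^*$, and it is the only one of this type in $V$.*

(ii) *$\|\hat x-x^*\|\le\varepsilon$, and the jet of $(\hat F,\hat c)$ at $\hat x$ is within $\varepsilon$ of the jet of $(F,c)$ at $x^*$.*

(iii) *Applied to $(\hat F,\hat c)$, the method satisfies $\|\xi^k-\hat x\|\ge4^{-k}\ell$ for all $k\ge1$.*

*Proof.* We may assume $x^*=0$. Choose $B$ and $D$ as in Lemma 3.1, so that $B=D\cap S$. Let the columns of $U\in\mathbb R^{n\times q}$ be an orthonormal basis of $N:=N(0)$.

*Step 1: data with the same jet and a manifold of solutions.* Let $\pi_i$ be the second-order Taylor polynomial of $c_i$ at $0$. We have $\nabla c_D(0)^TU=0$. The implicit function theorem gives a smooth map

$$\gamma(t)=Ut+\nabla c_D(0)\alpha(t),\qquad\alpha(t)=O(\|t\|^2),$$

with $\pi_D(\gamma(t))=0$ for small $t\in\mathbb R^q$. Extend $\alpha$ smoothly to $\mathbb R^q$ by a cutoff, and put $e(x)=x-\gamma(U^Tx)$. Then

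$$U^T\gamma(t)=t,\qquad e(x)\in N^\perp,\qquad e'(0)=I-UU^T.$$

For $i\in A\setminus D$, let $T=B$ if $i\in S$ and $T=D$ otherwise. Write $\nabla c_i(0)=\nabla c_T(0)\eta^i$ and $F(0)=\nabla c_B(0)\eta^0$, and put

$$Q_i=\nabla^2c_i(0)-\sum_{j\in T}\eta^i_j\nabla^2c_j(0),\qquad Q_0=F'(0)-\sum_{j\in B}\eta^0_j\nabla^2c_j(0).$$

By (10), there are matrices $Y_i$ and $Y_0$ with $Q_iU=\nabla c_T(0)Y_i$ and $Q_0U=\nabla c_B(0)Y_0$. In particular $U^TQ_iU=0$. Define

$$\hat c_i(x)=\pi_T(x)^T(\eta^i+Y_iU^Tx)+\tfrac12e(x)^TQ_ie(x)\qquad(i\in A\setminus D),$$

$$F^0(x)=\nabla\pi_B(x)(\eta^0+Y_0U^Tx)+Q_0e(x),$$

and let $\hat c_i=\pi_i$ for all other $i$. With $E=UU^T$, we have

$$Q_iE+EQ_i+(I-E)Q_i(I-E)=Q_i,\qquad Q_0E+Q_0(I-E)=Q_0.$$

These identities show that $(F^0,\hat c)$ and $(F,c)$ have the same jet at $0$.

From here on, $P_B$ and $P_D$ are formed with $\hat c$. Let $G^0$ be the map (9) for $(F^0,\hat c)$. Then $(G^0)'(0)=G'(0)$. For small $t$, both $\pi_D$ and $e$ vanish at $\gamma(t)$, so $G^0(\gamma(t))=0$.

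*Step 2: for small $t$, the point $\gamma(t)$ is a primal solution for $(F^0,\hat c)$ of the same type as $x^*$.* Its active set is $A$, and $\nabla\hat c_A$ and $\nabla\hat c_S$ have the ranks $r_A$ and $r_S$ there. Keep the components of $\lambda^\circ$ outside $B$ and solve $L=0$ for those in $B$. This gives a multiplier near $\lambda^\circ$, which is positive on $S\cap\mathcal J$.

It remains to show that every multiplier vanishes on $A\setminus S$. Applying $P_B$ to $L=0$ gives

$$\sum_{i\in A\setminus S}\lambda_iP_B(\gamma(t))\nabla\hat c_i(\gamma(t))=0,\qquad\lambda_{A\setminus S}\ge0. \tag{16}$$

At $t=0$, (16) has only the zero solution. Indeed, a nonzero solution extends to a vector in $\ker\nabla c_A(0)$, and adding a small positive multiple of that vector to $\lambda^\circ$ would contradict the definition of $S$. By compactness of the unit simplex, (16) has only the zero solution for all small $t$.

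*Step 3: selecting one solution.* The map $u\mapsto P_B(0)Q_0u$ sends $\ker\nabla c_A(0)^T$ into $\ker\nabla c_S(0)^T$, whose dimension is at least as large. It vanishes on $N\ne\{0\}$, so it is not onto. Choose $v\in\ker\nabla c_S(0)^T$ outside its image.

Let $b(x)$ be the vector that has $P_B(x)v$ in the position of $P_BF$ in (9), and zeros elsewhere. The $c_A$-block of $G'(0)u$ is $\nabla c_A(0)^Tu$, and its $P_BF$-block is $P_B(0)Q_0u$. Hence $b(0)\notin\operatorname{range}G'(0)$. It follows that $(u,\beta)\mapsto G'(0)u+\beta b(0)$ is injective on $N^\perp\times\mathbb R$.

For a function $\Theta:\mathbb R^q\to\mathbb R$, put $\hat F(x)=F^0(x)+\Theta(U^Tx)v$. Near $0$, the map (9) for $(\hat F,\hat c)$ is

$$\hat G(x)=\Big(\int_0^1(G^0)'\big(\gamma(U^Tx)+s\,e(x)\big)\,ds\Big)e(x)+\Theta(U^Tx)\,b(x).$$

By the injectivity just noted, there is a ball $V$ around $0$, independent of $\Theta$, on which

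$$\hat G(x)=0\iff e(x)=0\ \text{ and }\ \Theta(U^Tx)=0.$$

Take $V$ so small that $\nabla\hat c_D$ has full column rank on it. Then every primal solution in $V$ of the type of $x^*$ is a zero of $\hat G$.

Now let $\Theta(t)=\theta(t_1)+t_2^2+\dots+t_q^2$. Here $\theta\ge0$ is any function with a Lipschitz derivative and a single zero $a^*\in[-\ell,\ell]$. Put $\hat x=\gamma(a^*,0,\dots,0)$. Both $\Theta$ and $\nabla\Theta$ vanish at $U^T\hat x$, so $(\hat F,\hat c)$ and $(F^0,\hat c)$ have the same jet at $\hat x$. If $\ell$ is fixed small enough, then (i) and (ii) hold for every such $\theta$.

*Step 4: choosing $\theta$.* We use a resisting oracle in the manner of [20]. Fix $\chi\in C^2(\mathbb R)$ with $\chi(s)=s^2$ for $|s|\ge1$, $\chi(s)=(s-\frac12)^2$ for $|s-\frac12|\le\frac14$, and $\chi(s)>0$ for $s\ne\frac12$. Put

$$\ell_k=4^{-k}\ell,\qquad a_0=0,\qquad\theta_0(s)=s^2,\qquad I_k=[a_k-\ell_k,\ a_k+\ell_k].$$

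Suppose that $\theta_k$ has been defined, equals $(s-a_k)^2$ on $I_k$, and is positive except at $a_k$. Let $\xi^{k+1}$ be the $(k+1)$st point generated by the method on the data built from $\theta_k$. Put $s_{k+1}=(U^T\xi^{k+1})_1$, and choose $\varsigma\in\{-1,1\}$ with $\varsigma(s_{k+1}-a_k)\le0$. Define

$$a_{k+1}=a_k+\varsigma\ell_k/2,\qquad\theta_{k+1}(s)=\begin{cases}\ell_k^2\,\chi\big(\varsigma(s-a_k)/\ell_k\big),&s\in I_k,\\ \theta_k(s),&s\notin I_k.\end{cases}$$

Then $\theta_{k+1}$ is $C^2$ and has the properties assumed of $\theta_k$. Moreover, $I_{k+1}\subset I_k$ and $\operatorname{dist}(s_{k+1},I_{k+1})\ge\ell_{k+1}$.

We have $|\theta_k''|\le\max|\chi''|$, while $\theta_{k+1}-\theta_k$ and its derivative are uniformly $O(\ell_k)$. Hence $\theta_k$ converges to a function $\theta\ge0$ with a Lipschitz derivative. It equals $\theta_k$ outside $I_k$, and its only zero is the point $a^*$ common to all $I_k$.

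Since $s_1,\dots,s_k\notin I_k$, the data built from $\theta$ and from $\theta_k$ have the same jets at $\xi^1,\dots,\xi^k$. The method therefore generates exactly these points on the data built from $\theta$. Finally, $\|\xi^k-\hat x\|\ge|s_k-a^*|\ge\ell_k$, which is (iii). ∎

Thus, with a bounded number of evaluations per iteration, the method cannot converge to $\hat x$ even R-superlinearly. The theorem says nothing about solutions of other types that the new problem may have. It also does not exclude faster methods for smoother data, for which deflation can be repeated [19].

## 9. Conclusions

The rates obtained in [22] under strong regularity can be achieved under a condition on a primal accumulation point alone, and they then hold for the primal sequence as well. The condition permits all multipliers to be critical, and it is sharp in the sense of Theorem 8.1.

The results are asymptotic and assume exact arithmetic. The map $G$ has many components when many active gradients are dependent, and we have not bounded the work spent on failed runs. We report no numerical experiments, so the practical efficiency of the method remains to be assessed.

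## References

[1] M. Anitescu, *A superlinearly convergent sequential quadratically constrained quadratic programming algorithm for degenerate nonlinear programming*, SIAM J. Optim., 12 (2002), pp. 949–978.

[2] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

[3] R. M. Chamberlain, M. J. D. Powell, C. Lemaréchal, and H. C. Pedersen, *The watchdog technique for forcing convergence in algorithms for constrained optimization*, Math. Programming Stud., 16 (1982), pp. 1–17.

[4] R. Cominetti and J. San Martín, *Asymptotic analysis of the exponential penalty trajectory in linear programming*, Math. Programming, 67 (1994), pp. 169–187.

[5] F. Facchinei, A. Fischer, and M. Herrich, *An LP-Newton method: Nonsmooth equations, KKT systems, and nonisolated solutions*, Math. Program., 146 (2014), pp. 1–36.

[6] F. Facchinei, A. Fischer, and C. Kanzow, *On the accurate identification of active constraints*, SIAM J. Optim., 9 (1998), pp. 14–32.

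[7] F. Facchinei, A. Fischer, C. Kanzow, and J.-M. Peng, *A simply constrained optimization reformulation of KKT systems arising from variational inequalities*, Appl. Math. Optim., 40 (1999), pp. 19–37.

[8] D. Fernández and M. Solodov, *Stabilized sequential quadratic programming for optimization and a stabilized Newton-type method for variational problems*, Math. Program., 125 (2010), pp. 47–73.

[9] A. Fischer, M. Herrich, A. F. Izmailov, and M. V. Solodov, *Convergence conditions for Newton-type methods applied to complementarity systems with nonisolated solutions*, Comput. Optim. Appl., 63 (2016), pp. 425–459.

[10] A. Fischer, A. F. Izmailov, and M. V. Solodov, *Local attractors of Newton-type methods for constrained equations and complementarity problems with nonisolated solutions*, J. Optim. Theory Appl., 180 (2019), pp. 140–169.

[11] G. H. Golub and V. Pereyra, *The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate*, SIAM J. Numer. Anal., 10 (1973), pp. 413–432.

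[12] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 263–265.

[13] A. F. Izmailov, A. S. Kurennoy, and M. V. Solodov, *A note on upper Lipschitz stability, error bounds, and critical multipliers for Lipschitz-continuous KKT systems*, Math. Program., 142 (2013), pp. 591–604.

[14] A. F. Izmailov and M. V. Solodov, *Newton-type methods for optimization problems without constraint qualifications*, SIAM J. Optim., 15 (2004), pp. 210–228.

[15] A. F. Izmailov and M. V. Solodov, *Stabilized SQP revisited*, Math. Program., 133 (2012), pp. 93–120.

[16] A. F. Izmailov and M. V. Solodov, *Critical Lagrange multipliers: What we currently know about them, how they spoil our lives, and what we can do about it*, TOP, 23 (2015), pp. 1–26.

[17] A. F. Izmailov and E. I. Uskov, *Attraction of Newton method to critical Lagrange multipliers: Fully quadratic case*, Math. Program., 152 (2015), pp. 33–73.

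[18] C.-P. Lee and S. J. Wright, *Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions*, preprint, arXiv:2602.10470, 2026.

[19] A. Leykin, J. Verschelde, and A. Zhao, *Newton's method with deflation for isolated singularities of polynomial systems*, Theoret. Comput. Sci., 359 (2006), pp. 111–122.

[20] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[21] T. Ojika, S. Watanabe, and T. Mitsui, *Deflation algorithm for the multiple roots of a system of nonlinear equations*, J. Math. Anal. Appl., 96 (1983), pp. 463–479.

[22] H. Qi, L. Qi, and D. Sun, *Solving Karush–Kuhn–Tucker systems via the trust region and the conjugate gradient methods*, SIAM J. Optim., 14 (2003), pp. 439–463.

[23] T. Steihaug, *The conjugate gradient method and trust regions in large scale optimization*, SIAM J. Numer. Anal., 20 (1983), pp. 626–637.

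[24] S. J. Wright, *Constraint identification and algorithm stabilization for degenerate nonlinear programs*, Math. Program., 95 (2003), pp. 137–160.

[25] Y. Wu, Y. Wang, and Y. Hu, *On primal superlinear convergence of stabilized sequential quadratic programming*, preprint, arXiv:2611.36313, 2026.

[26] N. Yamashita and M. Fukushima, *On the rate of convergence of the Levenberg–Marquardt method*, Computing Suppl., 15 (2001), pp. 239–249.
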